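\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sleeping Bandits with Multiple Plays under Adversarial Availability:\\ No-Regret Learning in Time $2^{\tO(N^{1/4})}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a subexponential-time algorithm for sleeping bandits with multiple plays when an adaptive adversary chooses both the available arms and the losses. With $N$ arms, $k$ plays per round and any fixed $\eps>0$, its regret against the best ranking is at most $\eps kT+2^{\tO(N^{1/4})}$, and a round takes time $2^{\tO(N^{1/4})}$. The same algorithm controls per-action regret in sleeping combinatorial optimization. Both problems are at least as hard as learning DNF formulas, for which the best published exponent is $1/3$. The main tool is a deterministic online feature map that approximates every conjunction on every input sequence. It also gives a deterministic learner for polynomial-size DNF with mistake bound and running time $2^{\tO(N^{1/4})}$.
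\end{abstract}

\section{Introduction}

The candidate generation stage of a recommendation system repeatedly picks $k$ of $N$ items from a catalogue in which some items are out of stock. Yuan, Woon and Coba \cite{yuan} model it as a sleeping bandit with multiple plays. They give an $O(kN^2\sqrt{T\log T})$ regret bound when each arm is available independently with a fixed probability.

Their work belongs to a line of research on adversarial losses with stochastic availability \cite{kmb,nv,sgv}. Square-root regret is now attainable in polynomial time for any i.i.d.\ availability, both for one play \cite{sz} and for combinatorial actions \cite{emow}. These guarantees assume that the available set is independent of the losses. This is a serious restriction in retail, where an item often sells out because it is in demand.

Without that assumption, the obstacle is computation. Kleinberg, Niculescu-Mizil and Sharma \cite{kns} compete with the best ranking of the arms by treating all $N!$ rankings as experts. They also prove hardness, unless RP equals NP, for learners that play rankings. For unrestricted learners, Kanade and Steinke \cite{ks} show that the problem is at least as hard as agnostic learning of disjunctions, and hence as PAC learning of DNF formulas. Kale, Lee and P\'al \cite{klp} prove the same for per-action regret with $k$-subsets, paths, spanning trees and matchings. The known polynomial-time algorithms for rankings lose a multiplicative factor in the loss \cite{ewlk}.

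These learning problems are difficult even with i.i.d.\ data. For agnostic learning of disjunctions, polynomial regression takes time $2^{\tO(N^{1/2})}$ \cite{kkms}, which Diakonikolas, Kane and Ren \cite{dkr} improved to $2^{\tO(N^{1/3})}$. For DNF, the best published bound that we know of is the $2^{\tO(N^{1/3})}$ of Klivans and Servedio \cite{kls}, from 2001. Linear separators over a fixed set of features cannot improve this exponent \cite{rs}, although Patel \cite{patel} has passed that barrier for a special class of DNF formulas in the statistical query model.

This paper solves the fully adversarial bandit problem with exponent $1/4$. There are three contributions. 1) For every $k$, we obtain ranking regret $\eps kT+2^{\tO(N^{1/4})}$ in time $2^{\tO(N^{1/4})}$ per round, and the analogous guarantee for per-action regret (Theorem~\ref{thm:main}). 2) We construct features online that approximate every conjunction on every sequence. They also lower the exponent for DNF to $1/4$, deterministically and in the mistake-bound model (Theorem~\ref{thm:dnf}). 3) Our regret bound is not polynomial in $N$. We show that, under a hardness assumption on sparse parities, regret $\mathrm{poly}(N)\sqrt T$ is impossible in time $2^{N^{1-\Omega(1)}}$ (Proposition~\ref{prop:hard}).

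\section{Motivation and Problem Setup}

Stock may depend on current demand and on earlier recommendations. We therefore let an adversary choose availability and losses together. Sets of arms are identified with their indicator vectors, and $\|\cdot\|$ is the Euclidean norm of the entries of a vector, matrix or tensor.

\textbf{Problem setup:} There are $N\ge2$ arms. In round $t$ the adversary, who knows the past, chooses $S_t\subseteq[N]$ and $\ell_t\in[0,1]^N$. The learner sees $S_t$ and plays a set $\Omega_t$ from a nonempty family $\A_t$ of subsets of $S_t$. It pays $\ip{\ell_t}{\Omega_t}$ and observes $\ell_t(i)$ for $i\in\Omega_t$.

In the \emph{multiple-play problem}, $\A_t$ consists of the subsets of $S_t$ of size $\min\{k,|S_t|\}$. In the \emph{combinatorial problem}, $\A_t=\{V\in\A:V\subseteq S_t\}$ for a fixed family $\A$. In both, we set $\ell_t(i)=0$ if arm $i$ lies in no member of $\A_t$. This changes no action's loss.

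\textbf{Assumptions:} We make no statistical assumption. We use an oracle that minimizes a nonnegative linear cost over $\A_t$, and that finds a member of $\A_t$ containing a given arm if there is one. Both tasks take polynomial time for multiple plays, spanning trees, perfect matchings and paths in acyclic graphs. For the time bounds, losses are rationals with $\mathrm{poly}(N)$ bits.

For a ranking $\sigma$ of the arms, let $\sigma(S)$ be the first $\min\{k,|S|\}$ arms of $S$. The \emph{ranking regret} of the multiple-play problem and the \emph{per-action regret} of the combinatorial problem are
\[
R_T^{\rm rank}=\E\Big[\max_\sigma\sum_{t=1}^T\ip{\ell_t}{\Omega_t-\sigma(S_t)}\Big],\qquad
R_T^{\rm act}=\E\Big[\max_{V\in\A}\sum_{t\le T:\,V\subseteq S_t}\ip{\ell_t}{\Omega_t-V}\Big].
\]
In the model of \cite{yuan}, an optimal policy ranks the arms by total loss. So $R_T^{\rm rank}$ also bounds the regret studied there.

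\section{Algorithm}

\begin{algorithm}[tb]
\caption{Sleeping bandits with adversarial availability (restarted every $H$ rounds)}
\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Initialization:} Reset Algorithm~\ref{alg:feat}. Let $\Theta$ be a zero matrix with $N+1$ rows.
\FOR{$t=1$ \textbf{to} $H$}
\STATE Receive $S_t$. Obtain $x_t$ from Algorithm~\ref{alg:feat} on input $X_t=S_t\cup\{N+i:i\in[N]\setminus S_t\}$.
\STATE Let $\phi_t$ list all monomials of degree at most $D$ in $x_t$.
\STATE Round $\Theta\phi_t$ to the nearest $(z^0,z^+)\in\mathbb Z\times\mathbb Z^N$. Set $m=(1+N|z^0|+\|z^+\|_1)^2$ and $f^{(1)}=0$.
\FOR{$j=1$ \textbf{to} $m$}
\STATE Let $V^{(j)}$ minimize $\ip{f^{(j)}}{V}$ over $V\in\A_t$.
\STATE Let $f^{(j+1)}$ be the projection of $f^{(j)}+(z^0V^{(j)}-z^+)/m$ onto $[0,1]^{S_t}\times\{0\}^{[N]\setminus S_t}$.
\ENDFOR
\STATE Draw $j\in[m]$ uniformly. Set $f_t=f^{(j)}$ and $V_t=V^{(j)}$.
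\STATE With probability $\eps/N$, draw an arm $i\in[N]$ uniformly.
\STATE If an arm $i$ was drawn and some member of $\A_t$ contains it, play such a member and set $\hat\ell_t=(N^2/\eps)\ell_t(i)e_i$. Otherwise play $V_t$ and set $\hat\ell_t=0$.
\STATE Add $\psi_t(\hat\ell_t)\phi_t^\top$ to $\Theta$, where $\psi_t(\ell)=\big(\ip{V_t}{\ell-f_t},\ f_t-\ell\big)\in\mathbb R^{N+1}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[tb]
\caption{Online feature map (one round)}
\label{alg:feat}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $X_t\subseteq[n]$.
\STATE Set $x_t=0$, $\alpha_t(\mathrm{root})=1$, and $\alpha_t=0$ on all other nodes.
\FOR{each node $u$ of depth less than $h$ with $\alpha_t(u)>0$, parents before children}
\STATE Let $r$ be the current phase of $u$.
\IF{$X_t$ has a move $\mu$ at $(u,r)$}
\STATE Set $\alpha_t(u,r,\mathsf X,g)=\alpha_t(u)\mu(g)$ for all $g\in\G_{u,r}$.
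\ELSE
\STATE Set $x_t(u,r)=\alpha_t(u)$, and $\alpha_t(u,r,\mathsf Y,g)=\alpha_t(u)$ for all $g\in\G_{u,r}$.
\STATE Find a certificate $a$ for $X_t$. Let $\bar v_u=v_u/\|v_u\|^2$.
\STATE Add $\alpha_t(u)$ to $w_u$, add $\alpha_t(u)(\bar v_u-a)^{\otimes p}$ to $A_u$, and add $\alpha_t(u)a^{\otimes 2p}$ to $B_u$.
\STATE Let $w'$ be the value of $w_u$ at the start of phase $r$. If $w_u\ge(1+n^{-2p})w'+1$, start phase $r+1$ in the next round, with $\G_{u,r+1}=\{e_1,\dots,e_n\}\cup\G(A_u)\cup\G(B_u)$.
\ENDIF
\ENDFOR
\RETURN $x_t$
\end{algorithmic}
\end{algorithm}

The method is shown in Algorithm~\ref{alg:main}. It makes a forecast $f_t$ of the losses and, apart from occasional exploration, plays the best action for that forecast. The forecast errors are kept nearly uncorrelated with the features $\phi_t$. This layer combines known ideas: defensive forecasting \cite{vts}, best responses to unbiased predictions \cite{nrrx}, and gradient steps for expected variational inequalities \cite{evi}.

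The new part is Algorithm~\ref{alg:feat}. Put $n=2N$. Every conjunction of availability bits and their negations has the form
\[
c_t(Y)=\mathbf 1(X_t\cap Y=\emptyset),\qquad Y\subseteq[n].
\]
The linear function $|X_t\cap Y|/n$ separates the two values of $c_t(Y)$ by a gap of $1/n$. A Chebyshev polynomial needs degree about $\sqrt n$ to amplify this gap \cite{ns}. In the features $x_t$ the gap will be $1/(2\sqrt n)$, so degree about $n^{1/4}$ will suffice.

The exponent $1/4$ also appears in the quantum protocol of Bottesch, Gavinsky and Klauck \cite{bgk} for set disjointness, where both sets come from a known product distribution. Here there is no distribution, and the features must serve every $Y$ at once. Our moment estimate adapts the sifting and spectral positivity arguments of Kelley and Meka \cite{km}, in the matrix form of \cite{klm,afklm}. We combine them with a random walk on nonnegative vectors and with infrequent online updates.

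\textbf{Dictionaries:} A \emph{grid vector} is a nonzero, nonnegative vector in $\mathbb R^n$ of norm at most $1$ whose entries are multiples of $1/(101n)$. For a nonnegative unit vector $g$, let $\tilde g(i)=\lceil100n\,g(i)\rceil/(101n)$. Then $\tilde g$ is a grid vector and $g\le1.01\tilde g$.

Let $M$ be a tensor over $[n]$. For a sequence $I$ of indices, let $M_I$ be the slice whose first indices are fixed to $I$. If $I$ is shorter than the order of $M$ and $M_I\ne0$, then
\[
g_I(i)=\|M_{I,i}\|/\|M_I\|
\]
defines a unit vector. The empty sequence is allowed. Let $\G(M)$ be the set of all the $\tilde g_I$.

\textbf{The tree:} Algorithm~\ref{alg:feat} works on a tree of depth $h$. A node $u$ has a fixed grid vector $v_u$. It also has a weight $w_u$ and tensors $A_u,B_u$, all initially zero. Its history is divided into phases. Phase $r$ has a dictionary $\G_{u,r}$, with $\G_{u,1}=\{e_1,\dots,e_n\}$. For each $r$ and each $g\in\G_{u,r}$, a node $u$ of depth less than $h$ has two children $(u,r,\mathsf X,g)$ and $(u,r,\mathsf Y,g)$, both with vector $g$. The root's vector is the rounding of $n^{-1/2}(1,\dots,1)$.

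A \emph{move} for a set $X\subseteq[n]$ at $(u,r)$ is a distribution $\mu$ on $\G_{u,r}$ such that
\[
\E_{g\sim\mu}\,g(i)\ge1.1\,v_u(i)\quad\text{for all }i\in X.
\]
If there is no move, $X$ is \emph{stuck}. The minimax theorem then gives a distribution $a$ on $X$ with $0\le\ip ag<1.1\ip a{v_u}$ for all $g\in\G_{u,r}$. Rescaling it gives a \emph{certificate}: a vector $a\ge0$ supported on $X$ with
\begin{equation}\label{eq:cert}
\ip a{v_u}=1,\qquad \ip ag\le1.1\quad\text{for all }g\in\G_{u,r}.
\end{equation}
Every dictionary contains the $e_i$, so $\|a\|\le1.1\sqrt n$.

\textbf{Parameters:} Let $1/\eps\ge2$ be an integer. Set $\kappa=\min\{k,1/\eps\}$ for ranking regret and $\kappa=1$ for per-action regret. Define
\[
\xi=\frac{\eps}{28N^2},\quad \tau=\frac1{2\sqrt n},\quad
d=2\big\lceil\tau^{-1/2}\log_2(2/\xi)\big\rceil,\quad
\delta=\frac{\xi}{d^2},\quad h=\big\lceil\log_{1.1}(4\sqrt n)\big\rceil .
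\]
Let $p$ be the least positive even integer with
\begin{equation}\label{eq:p}
\sqrt{2p+1}\,(3/4)^p\le\delta/(4h).
\end{equation}
Put $d'=\lceil C_0\kappa\log(1/\xi)\rceil$ and $D=dd'$, where the absolute constant $C_0$ is fixed in the proof. For a large absolute constant $C$, put
\[
\Lambda=\kappa N^{1/4}\log^5(N/\eps),\qquad H=2^{\lceil C\Lambda\rceil}.
\]

A node's weight never exceeds $H$, so it has at most $J=\lceil2+2n^{2p}\ln H\rceil$ phases. A dictionary has at most $3n^{2p}$ elements. Hence there are at most $P=(6n^{2p}J)^h$ pairs $(u,r)$ with $u$ of depth less than $h$. Naming dictionary elements by their positions, we regard $x_t$ as a vector in $[0,1]^P$. Put $L=(20P)^{2D}$, which bounds both the dimension and the norm of $\phi_t$.

We have $p=O(\log(N/\eps))$ and $\log\log H=O(\log C+\log(N/\eps))$. Thus $\log P=O(\log^3(N/\eps)\log C)$ and $\log L=O(\Lambda\log C)$. We can therefore fix $C$ so that
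\begin{equation}\label{eq:H}
H\ge\big(12N^3L^2/\eps^2\big)^2\qquad\text{and}\qquad H\ge d^2P^2/\xi.
\end{equation}

\textbf{Time complexity of Algorithm~\ref{alg:main}:} Moves and certificates are solutions of linear programs of size $P^{O(1)}$ with grid coefficients. Each $\tilde g_I$ can be computed exactly by comparing squares of rationals. Each $\alpha_t(u)$ is a product of at most $h$ move probabilities. The forecasts are multiples of $1/m$, and $m\le H^{O(1)}$. So every stored number is a sum of at most $H$ rationals with $H^{O(1)}$ bits, and a round takes $H^{O(1)}$ bit operations and oracle calls.

\section{Theoretical Results}

\begin{theorem}\label{thm:main}
Against every adaptive adversary, Algorithm~\ref{alg:main} satisfies
\[
R_T^{\rm rank}\le4\eps kT+NH\qquad\text{and}\qquad R_T^{\rm act}\le3\eps T+NH
\]
in the multiple-play and combinatorial problems respectively. Here
\[
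H=2^{O(\kappa N^{1/4}\log^5(N/\eps))},
\]
with $\kappa=\min\{k,1/\eps\}$ in the first case and $\kappa=1$ in the second. Each round takes $H^{O(1)}$ time and oracle calls.
\end{theorem}

For ranking regret, the exponent is $\tO(N^{1/4})$ for every $k$ when $\eps\ge1/\mathrm{polylog}(N)$. The same holds for $\eps\ge1/\mathrm{poly}(N)$ when $k\le\mathrm{polylog}(N)$, and for per-action regret.

We prove the theorem by analysing one block of $H$ rounds. Step 1 reduces regret to linear approximation of the comparator. Steps 2--4 construct the approximation, and Step 5 combines the bounds.

\paragraph{Step 1: From regret to approximation.}
A \emph{comparator} is a sequence $z_t=(z_t^0,z_t^+)$ in which each term is either $(0,0)$ or $(1,V)$ with $V\in\A_t$. For $z\in\mathbb R^{N+1}$, write $|z|_t=N|z^0|+\sum_{i\in S_t}|z^+(i)|$.

\begin{lemma}\label{lem:reg}
There is a random variable $Z\ge0$ with $\E Z\le12N^2L\sqrt H/\eps$ such that, on every run, every comparator and every matrix $W$ satisfy
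\[
\sum_{t=1}^H\ip{\ell_t}{z_t^0V_t-z_t^+}\le\|W\|Z+\sum_{t=1}^H|W\phi_t-z_t|_t .
\]
\end{lemma}

\begin{proof}
Let $\bar\Theta=\sum_t\psi_t(\ell_t)\phi_t^\top$ and $Z=\|\bar\Theta\|$. Since $V_t$ minimizes $\ip{f_t}{\cdot}$ over $\A_t$,
\[
\ip{\ell_t}{z_t^0V_t-z_t^+}\le\ip{\ell_t-f_t}{z_t^0V_t-z_t^+}
=\ip{z_t}{\psi_t(\ell_t)}\le\ip{W\phi_t}{\psi_t(\ell_t)}+|W\phi_t-z_t|_t .
\]
The last step holds because $\ell_t-f_t$ lies in $[-1,1]^N$ and vanishes outside $S_t$. Summing over $t$ gives the stated inequality.

To bound $\E Z$, consider the inner loop of round $t$. The vectors $g_j=z^0V^{(j)}-z^+$ satisfy $\|g_j\|^2\le m$. Projection does not increase the distance to $\ell_t$, so
\[
\frac2m\ip{g_j}{\ell_t-f^{(j)}}\le\|\ell_t-f^{(j)}\|^2-\|\ell_t-f^{(j+1)}\|^2+\frac1m .
\]
Hence the average of $\ip{g_j}{\ell_t-f^{(j)}}$ over $j$ is at most $(N+1)/2\le N$. Undoing the rounding of $\Theta\phi_t$ costs at most $N$ more, since $\|\psi_t(\ell_t)\|_1\le2N$. The estimate $\hat\ell_t$ is unbiased and $\psi_t$ is affine. So, given the past and $(S_t,\ell_t)$, the mean of $\ip{\Theta\phi_t}{\psi_t(\hat\ell_t)}$ is at most $2N$.

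We also have $\|\psi_t(\hat\ell_t)\|\le\Gamma:=4N^2/\eps$. The final matrix $\Theta$ therefore satisfies
\[
\E\|\Theta\|^2\le H(4N+\Gamma^2L^2)\le2H\Gamma^2L^2 .
\]
The matrix $\Theta-\bar\Theta$ is a sum of martingale differences, so $\E\|\Theta-\bar\Theta\|^2\le H\Gamma^2L^2$. Thus $\E Z\le3\Gamma L\sqrt H$.
\end{proof}

\paragraph{Step 2: Disjoint sets are rarely stuck together.}
Steps 2--4 are deterministic. Fix the sequence $X_1,\dots,X_H$, and with it the run of Algorithm~\ref{alg:feat}. Let $\lambda=9/8$.

\begin{lemma}\label{lem:chain}
Let $M$ be a tensor of order $j$. If $b\ge0$ and $\ip bg\le1.1$ for all $g\in\G(M)$, then $|\ip M{b^{\otimes j}}|\le\lambda^j\|M\|$.
\end{lemma}

\begin{proof}
Each $g_I$ satisfies $\ip b{g_I}\le1.01\cdot1.1\le\lambda$. We prove the bound for every slice, by induction on its order $o$. It is trivial for $o=0$ and for zero slices. Otherwise,
\[
|\ip{M_I}{b^{\otimes o}}|\le\sum_ib(i)\lambda^{o-1}\|M_{I,i}\|
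=\lambda^{o-1}\|M_I\|\ip b{g_I}\le\lambda^o\|M_I\|.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:node}
Fix $Y\subseteq[n]$ and a node $u$ of depth less than $h$. Call round $t$ \emph{bad} if $X_t\cap Y=\emptyset$ and both sets are stuck at $(u,r)$, where $r$ is the phase of $u$ in that round. Then
\[
\sum_{t\ \mathrm{bad}}\alpha_t(u)\le\frac\delta h\sum_{t=1}^H\alpha_t(u)+n^{2p}.
\]
\end{lemma}

\begin{proof}
Drop the index $u$. Let $w_r,A_r,B_r$ be the values at the start of phase $r$, and let $\Delta_r$ be the weight added during that phase. The rule for ending a phase gives $\Delta_r\le n^{-2p}w_r+2$. Let $\mathcal T_r$ be the set of rounds before phase $r$ in which the node was updated, and let $a_t$ be the certificate used in round $t$.

\emph{The tensor $B_r$ grows slowly.} Every certificate $a$ of phase $r$ satisfies $\ip{B_r}{a^{\otimes2p}}\le\lambda^{2p}\|B_r\|$, by \eqref{eq:cert} and Lemma~\ref{lem:chain}. It also satisfies $\|a^{\otimes2p}\|\le\lambda^{2p}n^p$. Therefore
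\[
\|B_{r+1}\|^2\le\big(\|B_r\|+\lambda^{2p}\Delta_r\big)^2+\big(\lambda^{2p}n^p\Delta_r\big)^2 .
\]
Induction, with the triangle inequality in the plane, gives
\begin{equation}\label{eq:B}
\lambda^{-2p}\|B_r\|\le w_r+n^p\Big(\sum_{j<r}\Delta_j^2\Big)^{1/2}
\le w_r+\sqrt{w_r^2+2n^{2p}w_r}\le2w_r+n^{2p}.
\end{equation}

\emph{The tensor $A_r$ is much smaller.} Put $o_t=\bar v-a_t$. This vector is orthogonal to $v$, so $\ip{a_s}{a_t}=\|\bar v\|^2+\ip{o_s}{o_t}$. Since $\|\bar v\|\ge1$, the binomial theorem gives
\begin{align}
\|B_r\|^2&=\sum_{s,t\in\mathcal T_r}\alpha_s\alpha_t\ip{a_s}{a_t}^{2p}
=\sum_{j=0}^{2p}\binom{2p}j\|\bar v\|^{4p-2j}\Big\|\sum_{t\in\mathcal T_r}\alpha_to_t^{\otimes j}\Big\|^2\notag\\
&\ge\binom{2p}p\|A_r\|^2\ge\frac{4^p}{2p+1}\|A_r\|^2.\label{eq:A}
\end{align}

\emph{Disjoint rounds make $A_r$ large.} If $Y$ is never stuck, no round is bad. Otherwise let $r$ be the last phase in which $Y$ is stuck, and let $b$ be a certificate for $Y$ in that phase. If $t\in\mathcal T_r$ and $X_t\cap Y=\emptyset$, then $\ip{a_t}b=0$, so $\ip{o_t}b=\|v\|^{-2}\ge1$. Because $p$ is even,
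\[
\sum_{t\in\mathcal T_r:\,X_t\cap Y=\emptyset}\alpha_t\le\ip{A_r}{b^{\otimes p}}
\le\lambda^p\|A_r\|\le\sqrt{2p+1}\Big(\frac{\lambda^3}2\Big)^p(2w_r+n^{2p}).
\]
Here we used Lemma~\ref{lem:chain}, \eqref{eq:A} and \eqref{eq:B}. Since $\lambda^3/2<3/4$, inequality \eqref{eq:p} bounds the right side by $\frac\delta{4h}(2w_r+n^{2p})$.

All remaining bad rounds lie in phase $r$. They contribute at most $\Delta_r\le\frac{\delta}{4h}w_r+2$. Adding the two bounds and using $w_r\le\sum_t\alpha_t$ proves the lemma.
\end{proof}

\paragraph{Step 3: A linear test for intersection.}

\begin{lemma}\label{lem:walk}
For every $Y\subseteq[n]$ there is a vector $y\in[0,1]^P$ such that the numbers $q_t(Y)=\ip{x_t}y$ lie in $[0,1]$ and satisfy
\[
q_t(Y)\ge\tau\quad\text{whenever }X_t\cap Y\ne\emptyset,
\qquad\sum_{t:\,X_t\cap Y=\emptyset}q_t(Y)\le\delta H+P^2 .
\]
\end{lemma}

\begin{proof}
For each pair $(u,r)$ that occurs in the run, fix a move $\nu_{u,r}$ for $Y$ if there is one. Otherwise put $\nu_{u,r}=0$. For round $t$, consider a random walk from the root. At a node $u$ of depth less than $h$, whose phase in round $t$ is $r$, it acts as follows.
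\begin{itemize}
\item If $X_t$ has a move, it draws $g$ from the move used by Algorithm~\ref{alg:feat} and goes to $(u,r,\mathsf X,g)$.
\item If only $Y$ has a move, it draws $g\sim\nu_{u,r}$ and goes to $(u,r,\mathsf Y,g)$.
\item If both sets are stuck, it stops and accepts.
\end{itemize}
The walk rejects on reaching depth $h$.

Define weights that do not depend on $t$ by
\[
\beta(\mathrm{root})=1,\qquad\beta(u,r,\mathsf X,g)=\beta(u),\qquad\beta(u,r,\mathsf Y,g)=\beta(u)\nu_{u,r}(g).
\]
By induction on depth, the walk visits $u$ with probability $\alpha_t(u)\beta(u)$. Set $y(u,r)=\beta(u)$ if $Y$ is stuck at $(u,r)$, and set all other coordinates of $y$ to zero. Then $\ip{x_t}y$ is the acceptance probability, so it lies in $[0,1]$.

Suppose $i\in X_t\cap Y$. We claim that from a node $u$ of depth $j$, the walk accepts with probability at least $v_u(i)-1.1^{j-h}$. This is immediate if that quantity is not positive, which covers $j=h$. It is also immediate if both sets are stuck. Otherwise the next vector $g$ satisfies $\E g(i)\ge1.1v_u(i)$, whichever set moves. By backward induction, the acceptance probability is then at least $1.1\,(v_u(i)-1.1^{j-h})$, which proves the claim. At the root it gives
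\[
q_t(Y)\ge\frac{0.99}{\sqrt n}-\frac1{4\sqrt n}\ge\tau .
\]

For the disjoint rounds, multiply the bound of Lemma~\ref{lem:node} by $\beta(u)$ and sum over the nodes of depth less than $h$. A walk visits at most $h$ of them, so
\[
\sum_{t:\,X_t\cap Y=\emptyset}q_t(Y)\le\frac\delta h\sum_{t=1}^H\sum_u\alpha_t(u)\beta(u)+Pn^{2p}\le\delta H+P^2.\qedhere
\]
\end{proof}

\paragraph{Step 4: Approximating the comparators.}
We use two classical facts \cite{rivlin}. By Markov's inequality, a polynomial of degree $j$ that maps $[0,1]$ into $[0,1]$ is $j^2$-Lipschitz there. By Jackson's theorem, a $G$-Lipschitz function on $[0,1]$ is uniformly within $O(G/j)$ of a polynomial of degree at most $j$.

Let $\mathsf T_j$ be the Chebyshev polynomial of degree $j$, and put
\[
Q(z)=\big(\mathsf T_{d/2}(1+\tau-z)/\mathsf T_{d/2}(1+\tau)\big)^2 .
\]
Then $Q$ maps $[0,1]$ into $[0,1]$ and $Q(0)=1$. Since $\mathsf T_{d/2}(1+\tau)\ge\frac12(1+\sqrt\tau)^{d/2}\ge1/\xi$, we have $Q\le\xi$ on $[\tau,1]$. Lemma~\ref{lem:walk}, Markov's inequality and \eqref{eq:H} give, for every $Y$,
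\begin{equation}\label{eq:conj}
\sum_{t=1}^H\big|Q(q_t(Y))-c_t(Y)\big|\le\xi H+d^2(\delta H+P^2)\le3\xi H .
\end{equation}

Call the sum of the absolute values of a polynomial's coefficients its \emph{mass}. A polynomial of degree at most $j\ge1$ that maps $[0,1]$ into $[0,1]$ has mass at most $20^j$. Indeed, its coefficients in the basis $\mathsf T_i(2z-1)$ are at most $2$ in absolute value, and the Chebyshev recurrence bounds the mass of $\mathsf T_i(2z-1)$ by $7^i$. So $Q(q_t(Y))$ is a fixed polynomial in $x_t$ of degree at most $d$ and mass at most $(20P)^d$.

\begin{lemma}\label{lem:approx}
Each of the following comparators has a matrix $W$ with $\|W\|\le NL$ and the stated error.
\begin{enumerate}
\item[(a)] For $V\in\A$ and $z_t=\mathbf 1(V\subseteq S_t)\,(1,V)$: $\ \sum_t|W\phi_t-z_t|_t\le\eps H$.
\item[(b)] For a ranking $\sigma$ and $z_t=(1,\sigma(S_t))$: $\ \sum_t|W\phi_t-z_t|_t\le2\eps kH$.
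\end{enumerate}
\end{lemma}

\begin{proof}
Each row of $W$ will hold the coefficients of a polynomial of degree at most $D$ and mass at most $L$. This gives $\|W\|\le\sqrt{N+1}\,L\le NL$.

(a) For $Y=\{N+i:i\in V\}$ we have $c_t(Y)=\mathbf 1(V\subseteq S_t)$. Take $W\phi_t=Q(q_t(Y))\,(1,V)$. By \eqref{eq:conj}, the error is at most $6N\xi H\le\eps H$.

(b) Let $Y_i$ be the set of arms ranked before $i$, and let $m_t(i)=|S_t\cap Y_i|$. An available arm $i$ belongs to $\sigma(S_t)$ exactly when $m_t(i)<k$. Form a random subset $Y'$ of $Y_i$ by keeping each element independently with probability $1/(k+1)$. With $\rho=k/(k+1)$, we have $\E_{Y'}c_t(Y')=\rho^{m_t(i)}$. Put $F_t(i)=\E_{Y'}Q(q_t(Y'))\in[0,1]$. This is a fixed polynomial in $x_t$ of degree at most $d$ and mass at most $(20P)^d$. By \eqref{eq:conj},
\[
\sum_t\big|F_t(i)-\rho^{m_t(i)}\big|\le3\xi H .
\]

Let $k'=\lceil\eps k\rceil$ and $\gamma=1/(9\kappa)$. Then
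\[
\rho^{k-k'}-\rho^k=\rho^k\big((1+1/k)^{k'}-1\big)\ge\frac{k'}{ek}\ge3\gamma .
\]
Consider the function that equals $1/4$ on $[0,\rho^k+\gamma]$, equals $3/4$ on $[\rho^k+2\gamma,1]$, and is linear in between. By Jackson's theorem, it is within $1/12$ of a polynomial of degree $O(\kappa)$. Apply to that polynomial the map $z\mapsto\Pr[\mathrm{Bin}(j,z)>j/2]$, with $j=O(\log(1/\xi))$. By Hoeffding's inequality, the result $K:[0,1]\to[0,1]$ is at most $\xi$ on the first interval and at least $1-\xi$ on the second. We fix $C_0$ so that its degree is at most $d'$.

Take $W\phi_t=(1,K(F_t(1)),\dots,K(F_t(N)))$. Each coordinate has degree at most $D$ and mass at most $20^{d'}(20P)^D\le L$. The values $m_t(i)$ for $i\in S_t$ are distinct. So fewer than $\eps k$ available arms have $k-k'<m_t(i)<k$, and each of them contributes error at most $1$. Every other available arm contributes at most $\xi+|F_t(i)-\rho^{m_t(i)}|/\gamma$. Since $\kappa\le N$, the total error is at most
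\[
\eps kH+N\xi H+27\kappa N\xi H\le\eps kH+28N^2\xi H\le2\eps kH.\qedhere
\]
\end{proof}

\paragraph{Step 5: Combining the bounds.}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemmas~\ref{lem:reg} and~\ref{lem:approx} hold for all comparators on every run. We may therefore take the maximum over comparators before taking expectations. By \eqref{eq:H}, $NL\,\E Z\le\eps H$. In each round $\Omega_t\ne V_t$ with probability at most $\eps/N$, and this costs at most $N$. So exploration adds at most $\eps H$ in expectation.

A full block thus has ranking regret at most $4\eps kH$, or per-action regret at most $3\eps H$. The maximum of a sum over blocks is at most the sum of the maxima, and an incomplete final block adds at most $NH$. The time bound was shown in Section~3.
\end{proof}

The feature map is deterministic, so it also applies in the mistake-bound model.

\begin{theorem}\label{thm:dnf}
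For $s\ge2$, there is a deterministic online learner for $s$-term DNF formulas on $N$ variables whose number of mistakes and time per example are both at most $2^{O(N^{1/4}\log^4(Ns))}$.
\end{theorem}

\begin{proof}
Use Algorithm~\ref{alg:feat} with $\xi=1/(12s)$, $D=d$ and $H=2^{\lceil CN^{1/4}\log^4(Ns)\rceil}$, defining the other parameters as before. Now $\log L=O(N^{1/4}\log^4(Ns)\log C)$. So for large $C$ we have $H\ge d^2P^2/\xi$ and $H>16(s+1)^2L^4$.

Encode an example by its set of true variables, compute $\phi$, and predict the sign of $\ip\omega\phi$, starting from $\omega=0$. After a correct prediction, undo that call's changes to the tree. After a mistake with true label $b\in\{-1,1\}$, keep the changes and add $b\phi$ to $\omega$.

Suppose that $H$ mistakes occur, and index them by $t$. Write the terms of the target as $c_t(Y_1),\dots,c_t(Y_s)$, so that $b_t(\sum_jc_t(Y_j)-\frac12)\ge\frac12$. There is a vector $W$ with $\|W\|\le(s+1)L$ and $\ip W{\phi_t}=\sum_jQ(q_t(Y_j))-\frac12$. By \eqref{eq:conj}, the final $\omega$ satisfies
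\[
\ip W\omega\ge H/2-3s\xi H=H/4 .
\]
Each mistake increases $\|\omega\|^2$ by at most $L^2$. Hence $H/4\le(s+1)L^2\sqrt H$, which contradicts the choice of $H$.
\end{proof}

The standard conversion \cite{littlestone} gives distribution-free PAC learning with the same exponent.

Finally, we explain why Theorem~\ref{thm:main} does not give regret $\mathrm{poly}(N)\sqrt T$. An \emph{$r$-sparse parity sample} for a hidden $x\in\{-1,1\}^m$ is a pair $(I,b)$. The set $I$ is a uniform $r$-subset of $[m]$, and the sign $b$ equals $\prod_{i\in I}x_i$ with probability $3/4$. We use the following assumption, which is consistent with known algorithms and sum-of-squares lower bounds \cite{rrs,kmow}.

\begin{quote}
For every integer $a\ge1$ and every $\eta\in(0,1)$ there is an $r$ such that no randomized algorithm running in time $2^{O(m^{1-\eta})}$ distinguishes, with constant advantage, $m^a$ independent $r$-sparse parity samples from samples with uniformly random signs.
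\end{quote}

The reduction is in the style of \cite{ds}.

\begin{proposition}\label{prop:hard}
Under this assumption, for all $c,\eta\in(0,1)$, no algorithm running in time $2^{O(N^{1-\eta})}\mathrm{poly}(T)$ has $R_T^{\rm rank}\le\mathrm{poly}(N)\,T^{1-c}$, even for $k=1$.
\end{proposition}

\begin{proof}
Suppose there is such an algorithm. Take $N=2m+1$ and $T=m^a$, with $a$ so large that the regret is $o(T)$. Let $r$ be given by the assumption. The arms are the pairs $(i,\pm1)$ and one default arm. For a sample $(I,b)$, draw uniform signs $s_i$ for $i\in I$. Make the arms $(i,s_i)$ available with loss $1/2$, and make the default arm available with loss $\frac12(1-b\prod_{i\in I}(-s_i))$.

If the signs $b$ are uniform, every learner has expected loss $1/2$ per round. For parity samples, rank the arms $(i,x_i)$ first and the default arm next. This ranking picks the default arm exactly when $s_i=-x_i$ for all $i\in I$, and its expected loss is then $1/4$. So the learner's expected average loss is at most $\frac12-2^{-r-2}+o(1)$. Accepting with probability equal to the average loss distinguishes the two cases with constant advantage.
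\end{proof}

\section{Conclusion and Future Work}

Sleeping bandits with multiple plays can be learned to any fixed average regret per play in time $2^{\tO(N^{1/4})}$, with no assumption on availability or on its relation to the losses. The same holds for per-action regret in sleeping combinatorial optimization. Both results rest on features that adapt to the observed sequence and widen the gap of a conjunction from order $1/N$ to order $1/\sqrt N$.

The result concerns computational complexity, and the algorithm is far too slow for deployment. We do not claim that the exponent $1/4$ is optimal. The main questions left are whether time $2^{N^{o(1)}}$ is possible, and whether, for fixed $\eps$, the additive regret term can be made polynomial in $N$ while the time stays subexponential.

\end{document}
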